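# Mean square error of the Total Variation posterior expectation: comparison with a linear filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TV-LSE denoiser of Louchet and Moisan returns the posterior mean of the Total Variation model. It avoids staircasing and keeps contrasted edges visibly sharp. We ask whether, on a given image with edges, it is more accurate than a linear filter, and we show that it gains only a constant factor. Assume that its parameter $\sigma$ is at least the noise level. On every bounded image of bounded variation with an edge, and for every regularization parameter $\lambda$, its mean square error is then equivalent to that of the Tikhonov filter of range $1+\lambda/\sigma$. Its best error on an $N\times N$ grid is therefore of exact order $N^{-2/3}$. We also identify the gain: on a binary image, TV-LSE has the error that the linear filter would have if the contrast were clipped at $\sigma$.

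**Keywords:** Image denoising, total variation, posterior mean, linear filtering, inverse theorems, Gaussian scale mixtures.

## 1 Introduction

Let $v$ be an $N\times N$ image corrupted by a white Gaussian noise with standard deviation $s$. The Rudin-Osher-Fatemi (ROF) method [18] restores it by minimizing $\|u-v\|^2+\lambda TV(u)$, where $TV$ is the Total Variation. Louchet and Moisan [15] studied the associated posterior mean

$$S_{\rm LSE}(v)=\frac{\int u\,\exp\left(-\frac{\|u-v\|^2+\lambda TV(u)}{2\sigma^2}\right)du}{\int \exp\left(-\frac{\|u-v\|^2+\lambda TV(u)}{2\sigma^2}\right)du},\tag{1}$$

for which the Bayesian choice is $\sigma=s$. They proved that this operator, called TV-LSE, creates no constant regions and preserves sufficiently large gaps between neighboring pixels.

The name refers to the least square error that (1) achieves on images drawn from the prior. It says nothing about a fixed picture, a disc on a uniform background for instance. Since edges are the reason for preferring $TV$ to a quadratic penalty, we ask the following. *On a given image with edges, is the square error of TV-LSE smaller than that of a linear filter, and by how much?*

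**Known error rates.** On images with edges, the error per pixel of linear smoothing is of order $N^{-2/3}$. Arias-Castro and Donoho [3], whose question ours parallels, showed that the median filter has the same worst-case rate at a fixed noise level. ROF does better. With the $\ell^1$ scheme and $\lambda$ of order $\log N$, its error on bounded images of bounded variation is $O(N^{-1}\log N)$ in probability, see [12] and [19, Equation (9)].

**Posterior means with $\ell^1$ priors.** Lassas and Siltanen [14] proved that, for one-dimensional signals and fixed measurements, the suitably scaled TV posterior mean becomes a Gaussian smoother under mesh refinement. For sparse vectors, Laplace priors are suboptimal [7]. Dalalyan, Grappin and Paris [8] gave oracle inequalities for the corresponding posterior mean, but their remainder term is of order $\sigma^2$ per pixel in a denoising problem. General estimates for log-concave priors are found in [9]. On the positive side, Laplace wavelet priors beat linear rates on certain Besov classes, which are smoother than the TV class [1]. To our knowledge, the order of the error of TV-LSE on a given image has not been determined.

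**Results.** Let $\sigma\ge s$ and $\rho=1+\lambda/\sigma$. On *each* bounded image of bounded variation with an edge, we prove that the mean square error of TV-LSE is of order

$$\min(\rho/N,1)+\rho^{-2},$$

uniformly in $N$, $\lambda$ and $\sigma$. This is also the error of the Tikhonov filter of range $\rho$, and the equivalence extends to a large class of non-smooth images (Theorem 2). For a smooth shape with perimeter $P$ and contrast $a$, and for $1\ll\rho\ll N$, the two errors are, up to absolute constants,

$$\min(a,\sigma)^2P\,\frac{\rho}{N}+\frac{s^2}{\rho^2}\quad\text{(TV-LSE)},\qquad\qquad a^2P\,\frac{\rho}{N}+\frac{s^2}{\rho^2}\quad\text{(linear)}$$

(Theorem 3). The nonlinearity thus removes the dependence on the contrast and leaves the rate unchanged.

We write the prior as a Gaussian scale mixture, as is customary [16]. Comparing the scales with independent variables under an even log-concave perturbation is an idea we take from [4, 10, 20]. It does not apply to the posterior, which is not even. Our main observation is that it does apply to the posterior *averaged over the noise*, as soon as $s\le\sigma$.

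**Outline of the paper.** Section 2 sets the framework. In Section 3 we bound the variance and the bias of TV-LSE, with constants independent of the image size. Section 4 contains the comparison with the linear filter. Three deterministic lemmas are proved in the Appendix.

## 2 Framework

### 2.1 Two denoisers and their errors

Let $\Omega=\{0,\dots,N-1\}^2$ with $N\ge2$, and let $\|\cdot\|$ be the Euclidean norm. For $u\in\mathbb R^\Omega$, the vector $Du$ lists the horizontal and vertical forward differences that stay inside $\Omega$. A *field* is any vector indexed like $Du$. We write

$$TV(u)=\sum_e|D_eu|,$$

where the blocks $e$ partition the differences and $|\cdot|$ is Euclidean. In the $\ell^1$ scheme, a block is a single difference. In the $\ell^2$ scheme, it gathers the differences based at one pixel. The size of a block is $n_e\in\{1,2\}$, and all our results hold for both schemes.

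Let $L=D^TD$. The Tikhonov filter of range $r$ is $G_r=(I+r^2L)^{-1}$. The image $w=G_ru$ attains the minimum in

$$K_r(u)=\min_w\ \|u-w\|^2+r^2\|Dw\|^2=\langle u,(I-G_r)u\rangle.$$

Throughout the paper, $\rho=1+\lambda/\sigma$ and $G=G_\rho$.

An ideal image is a function $f\in L^2(Q)$, with $Q=(0,1)^2$. Discrete images are identified with functions that are constant on the $N^2$ pixels of $Q$, and $f_N$ is the image of the pixel averages of $f$. We observe $v=f_N+\xi$, where $\xi\sim\mathcal N(0,s^2I)$ and $s>0$. The mean square error of a denoiser $\Phi$ is

$$\mathbb E\|\Phi(v)-f\|_{L^2}^2=N^{-2}\,\mathbb E\|\Phi(v)-f_N\|^2+\|f-f_N\|^2_{L^2}.\tag{2}$$

It is denoted by $\mathrm{MSE}_{\rm LSE}$ for $\Phi=S_{\rm LSE}$ and by $\mathrm{MSE}_{\rm lin}$ for $\Phi=G$. Unless otherwise stated, $c$, $C$ and the constants implied by $\asymp$ are positive and absolute.

### 2.2 Measuring the regularity of an image

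The continuous counterpart of $K_r$ is Peetre's functional

$$k(f,h)=\inf_{g\in H^1(Q)}\left(\|f-g\|_{L^2}^2+h^2\|\nabla g\|_{L^2}^2\right)^{1/2}.$$

It is nondecreasing in $h$, bounded by $\|f\|_{L^2}$, and satisfies $k(f,Rh)\le R\,k(f,h)$ for $R\ge1$. For $0<\alpha<1$, the Besov space $B^\alpha_{2,\infty}$ consists of the $f$ such that $k(f,h)=O(h^\alpha)$.

**Definition 1** *An image $f$ is* rough *if there exist $A>0$ and $\alpha<1$ such that $k(f,Rh)\le AR^\alpha k(f,h)$ for all $h>0$ and $R\ge1$. It is an* image with edges *if $f\in BV(Q)\cap L^\infty(Q)$ and its approximate jump set [2] has positive length.*

**Lemma 1** *For every $r\ge1$,*

*(i) $\operatorname{tr}G_r^2\asymp1+N^2/r^2$;*

*(ii) each entry of $DG_ru$ is bounded in absolute value by $\|u\|_\infty/r$;*

*(iii) $k(f,r/N)^2\asymp N^{-2}K_r(f_N)+\|f-f_N\|_{L^2}^2$.*

**Lemma 2** *An image with edges satisfies $k(f,h)^2\asymp\min(h,1)$, with constants depending on $f$. In particular it is rough.*

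These facts are standard. Proofs are given in Sections A.1 and A.2.

### 2.3 Three classical inequalities

**Recall 1**

- *(Prékopa [17]) Marginals of log-concave functions are log-concave.*
- *(Brascamp-Lieb [6]) If a probability density $e^{-H}$ satisfies $\nabla^2H\succeq A\succ0$ for a constant matrix $A$, then its covariance is at most $A^{-1}$.*
- *(Harris [11]) Let $\nu$ be a product of probability measures on $\mathbb R$, and let $F,Z\ge0$ be respectively nondecreasing and nonincreasing in each coordinate. Then $\int FZ\,d\nu\le\int F\,d\nu\int Z\,d\nu$.*

## 3 Variance and bias of TV-LSE

Dividing the gray levels, $s$ and $\lambda$ by $\sigma$ [15, Remark 1], we assume in this section that $\sigma=1$. We set $S=S_{\rm LSE}$ and $\beta=\lambda/2$, so that $\rho=1+2\beta$. Let $\gamma_s$ be the density of $\mathcal N(0,s^2I)$, and

$$m=\gamma_1*e^{-\beta TV},\qquad \psi=-\log\frac{m}{m(0)}.$$

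By [15, Section 3.3.1 and Appendix A.2], $\psi$ is smooth and convex, $S=I-\nabla\psi$, and $dS(v)=I-\nabla^2\psi(v)$ is the covariance matrix of the posterior. Moreover $\psi$ is even, and the triangle inequality for $TV$ gives

$$\psi(v+w)\le\psi(v)+\beta\,TV(w).\tag{3}$$

### 3.1 A lower bound on the differential

We begin with an application of the Cramér-Rao inequality.

**Lemma 3** *For every $v$, one has $dS(v)\succeq(I+2\rho^2L)^{-1}$. Consequently,*

$$dS(v)\succeq\tfrac12G\qquad\text{and}\qquad\nabla^2\psi(v)\preceq2(I-G).\tag{4}$$

*Proof* — Let $V(z)=\sqrt{|z|^2+\varepsilon^2}$ and $H(u)=\frac12\|u-v\|^2+\beta\sum_eV(D_eu)$, and let $U$ have density proportional to $e^{-H}$. Integration by parts gives

$$\mathbb E\nabla H=0,\qquad\mathbb E[\nabla H\,(U-\mathbb EU)^T]=I,\qquad\mathbb E[\nabla H\,\nabla H^T]=\mathbb E\nabla^2H.$$

By the Cauchy-Schwarz inequality, $\operatorname{Cov}U\succeq(\mathbb E\nabla^2H)^{-1}$.

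Write the $i$-th component of $D_eu$ as $u(y)-u(x)$, where $x$ is the base pixel. The pixel $y$ occurs in no other component of the block, so that

$$\mathbb E\,\partial_{ii}V(D_eU)=\mathbb E[\partial_iV(D_eU)\,\partial_yH]\le\mathbb E|\partial_yH|.$$

The variable $\partial_yH$ is centered and equals $U(y)-v(y)+\beta\zeta$ with $|\zeta|\le4$. As $\operatorname{Var}U(y)\le1$ by the Brascamp-Lieb inequality, we get $\mathbb E|\partial_yH|\le1+4\beta$. Bounding the positive matrix $\mathbb E\nabla^2V(D_eU)$ by its trace yields

$$\mathbb E\nabla^2H\preceq I+2\beta(1+4\beta)L\preceq I+2\rho^2L.$$

We conclude by letting $\varepsilon\to0$, using dominated convergence. □

### 3.2 Averaging the posterior over the noise

Let $\nu$ be the law of a family $t=(t_e)$ of independent Gamma variables with shape $(n_e+1)/2$ and rate $\beta^2/2$. Let $T$ be the diagonal matrix that multiplies the block $e$ of a field by $t_e$, and let $g_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. The identity

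$$\int_0^\infty t^{-1/2}e^{-\frac{|z|^2}{2t}-\frac{\beta^2t}2}\,dt=\frac{\sqrt{2\pi}}\beta\,e^{-\beta|z|}$$

shows that, for some normalizing constant $c_0$,

$$e^{-\beta TV(u)}=c_0\int g_T(Du)\,\nu(dt),\qquad m(v)=c_0\int g_{T+DD^T}(Dv)\,\nu(dt).\tag{5}$$

Set $\eta=\gamma_s/m$. We couple the noise $\xi$ with random scales $t$ through the joint law

$$c_0\,\eta(\xi)\,g_{T+DD^T}(D\xi)\,d\xi\,\nu(dt),\tag{6}$$

whose first marginal is $\gamma_s$ by (5). Given $t$, the density of $\xi$ is proportional to

$$\eta(\xi)\,e^{-\frac12\langle\xi,B_t\xi\rangle},\qquad\text{where}\quad B_t=D^T(T+DD^T)^{-1}D.$$

We have $0\preceq B_t\preceq I$. For any image $y$ and any field $q$, completing the square gives

$$2\langle y,D^Tq\rangle-\langle y,B_ty\rangle\le\langle q,Tq\rangle+\|D^Tq\|^2.\tag{7}$$

The assumption on the noise level enters through the inequality

$$\nabla^2(-\log\eta)=(s^{-2}-1)I+dS\succeq(s^{-2}-1)I+\tfrac12G.\tag{8}$$

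It shows that for $s\le1$ the even function $\eta$ is log-concave, with Gaussian tails.

**Lemma 4 (Domination of the scales)** *Assume that $s\le1$. Under (6), $\mathbb EF(t)\le\int F\,d\nu$ for every $F\ge0$ that is nondecreasing in each coordinate.*

*Proof* — The density of $t$ with respect to $\nu$ is

$$Z(t)=c_0\int(\eta*\gamma_1)(u)\,g_T(Du)\,du.$$

Fix a block $e$ and all the other scales. Without the factor $g_{t_eI}(D_eu)$, the integrand is even, log-concave and integrable. By Prékopa's theorem, its image under the surjection $D_e$ has an even log-concave density $\phi$ on $\mathbb R^{n_e}$. Thus $Z(t)=c_0\,\mathbb E\phi(\sqrt{t_e}\,Y)$, with $Y$ a standard Gaussian vector. Since $\phi$ is nonincreasing along rays from the origin, $Z$ is nonincreasing in $t_e$. Harris's inequality ends the proof. □

### 3.3 The variance

The variance of the linear filter is $s^2\operatorname{tr}G^2$. The same quantity governs TV-LSE.

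**Proposition 1** *(i) For every $s>0$ and every image $u$,*

$$\mathbb E\|S(u+\xi)-\mathbb ES(u+\xi)\|^2\ge\tfrac14s^2\operatorname{tr}G^2.$$

*(ii) If $s\le1$, then $\mathbb E\|S(\xi)\|^2\le Cs^2\operatorname{tr}G^2$.*

*Proof* — (i) Gaussian integration by parts gives $\mathbb E[S(u+\xi)\xi^T]=s^2\,\mathbb E\,dS(u+\xi)$. By Bessel's inequality, the variance is at least $s^2\operatorname{tr}\big[(\mathbb E\,dS(u+\xi))^2\big]$. We conclude with (4), since $0\preceq A\preceq A'$ implies $\operatorname{tr}A^2\le\operatorname{tr}A'^2$.

(ii) If $\beta\le1$, then $G\succeq I/73$ because $L\preceq8I$, and the bound follows from $\|S(\xi)\|\le\|\xi\|$. Assume now that $\beta\ge1$, so that $\rho\le3\beta$.

Let $C_t=I-B_t$. Differentiating (5) gives $S(\xi)=\mathbb E[C_t\xi\mid\xi]$, hence

$$\mathbb E\|S(\xi)\|^2\le\mathbb E\|C_t\xi\|^2=\mathbb E\operatorname{tr}(C_t^2\Sigma_t),\qquad\Sigma_t=\mathbb E[\xi\xi^T\mid t].$$

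Given $t$, the law of $\xi$ is even. By (8) and $G+B_t\preceq2I$, the Hessian of its potential is at least $(G+B_t)/(2s^2)$. The Brascamp-Lieb inequality yields $\Sigma_t\preceq2s^2(G+B_t)^{-1}$.

Let $\Pi$ be the spectral projector of $L$ on $[0,\rho^{-2}]$, and let $L^+$ be the pseudo-inverse of $L$. Set $W=DL^+(I-\Pi)$ and $M_t=W^TTW$. Every image splits as $p=\Pi p+D^TWp$. Applying (7) with $q=Wp$, we get

$$\langle p,(G+B_t)^{-1}p\rangle=\sup_y\ 2\langle y,p\rangle-\langle y,(G+B_t)y\rangle\le\langle\Pi p,G^{-1}\Pi p\rangle+\langle p,M_tp\rangle+\|p-\Pi p\|^2.$$

Therefore $(G+B_t)^{-1}\preceq2I+M_t$. Applying (7) with $y=p$ and $q=Wp$, we also get $C_t\preceq\Pi+M_t$.

As $\Pi M_t=0$ and $0\preceq C_t\preceq I$, both $\operatorname{tr}C_t^2$ and $\operatorname{tr}(C_t^2M_t)\le(\operatorname{tr}C_t^4\,\operatorname{tr}M_t^2)^{1/2}$ are at most $\operatorname{tr}\Pi+\operatorname{tr}M_t^2$. Hence

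$$\mathbb E\|S(\xi)\|^2\le6s^2\left(\operatorname{tr}\Pi+\mathbb E\operatorname{tr}M_t^2\right).$$

Now $\operatorname{tr}M_t^2=\sum_{i,j}T_{ii}T_{jj}(WW^T)_{ij}^2$ is nondecreasing in $t$, and $\int t_e^2\,d\nu\le15\beta^{-4}$. Lemma 4 gives

$$\operatorname{tr}\Pi+\mathbb E\operatorname{tr}M_t^2\le\sum_{\mu\le\rho^{-2}}1+15\beta^{-4}\sum_{\mu>\rho^{-2}}\mu^{-2}\le C\sum_\mu(1+\rho^2\mu)^{-2},$$

where $\mu$ runs over the eigenvalues of $L$. The last sum is $\operatorname{tr}G^2$. □

### 3.4 The bias

The bias is the gradient of an even convex function:

$$b(u):=u-\mathbb ES(u+\xi)=\nabla\Psi(u),\qquad\Psi(u)=\mathbb E[\psi(u+\xi)-\psi(\xi)].$$

Since $\Psi$ and $\nabla\Psi$ vanish at $0$, the bounds (3), (4) and $\nabla^2\psi\preceq I$ give, for every $s$,

$$\Psi(u)\le\tfrac12\|u\|^2,\qquad\Psi(u)\le K_\rho(u)\le\rho^2\|Du\|^2,\qquad\Psi(u+w)\le\Psi(u)+\beta\,TV(w).\tag{9}$$

The next result bounds $\Psi$ from below, with no error term due to the noise. Let $\Lambda(x)=-\frac32\log(1-x^2)$. Note that $\Lambda(x)\le2x^2$ on $[0,\frac12]$, and that $\Lambda(\varepsilon x)\le\varepsilon^2\Lambda(x)$ for $0\le\varepsilon\le1$.

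**Proposition 2 (Dual bound)** *Assume that $s\le1$. For every image $u$ and every field $q$ such that $|q_e|<\beta$ for all $e$,*

$$\Psi(u)\ge\langle Du,q\rangle-\tfrac12\|D^Tq\|^2-\sum_e\Lambda(|q_e|/\beta).\tag{10}$$

*The same lower bound holds for $\psi(u)$.*

*Proof* — Let $p=D^Tq$. As $\mathbb E\langle\xi,p\rangle=0$, Jensen's inequality gives

$$e^{-\Psi(u)}\le\mathbb E\,e^{\psi(\xi)-\psi(u+\xi)+\langle\xi,p\rangle}=\int\eta(\xi)\,m(u+\xi)\,e^{\langle\xi,p\rangle}\,d\xi.$$

Expand $m$ by (5) and fix $t$. The matrix $B=B_t$ has the same range as $D^T$, so $p=By$ for some $y$. With $z=u-y$, we have

$$-\tfrac12\langle u+\xi,B(u+\xi)\rangle+\langle\xi,p\rangle=-\tfrac12\langle\xi+z,B(\xi+z)\rangle+\tfrac12\langle y,By\rangle-\langle u,p\rangle.$$

By (7), $\langle y,By\rangle\le\langle q,Tq\rangle+\|p\|^2$. Moreover, the function

$$z\mapsto\int\eta(\xi)\,e^{-\frac12\langle\xi+z,B(\xi+z)\rangle}\,d\xi$$

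is even and log-concave by Prékopa's theorem, hence maximal at $0$. Replacing $z$ with $0$ restores the law (6), so that

$$e^{-\Psi(u)}\le e^{\frac12\|p\|^2-\langle u,p\rangle}\ \mathbb E\,e^{\frac12\langle q,Tq\rangle}.$$

By Lemma 4, the last expectation is at most $\prod_e(1-|q_e|^2/\beta^2)^{-(n_e+1)/2}$, which proves (10). Letting $s\to0$ gives the statement for $\psi$. □

**Proposition 3** *Let $u$ be any image and $b=b(u)$.*

*(i) If $s\le1$, then*

$$\mathbb E\|S(u+\xi)-u\|^2\le Cs^2\operatorname{tr}G^2+4\min\{K_\rho(u),\ \Psi(2u)-2\Psi(u)\}.$$

*(ii) For every $s>0$ and $R\ge1$, one has $\Psi(u)\le R^2\|b\|^2+R^{-2}K_{R\rho}(u)$.*

*(iii) If $s\le1$ and $\beta\ge1$, then $K_\rho(u)\le200\,(1+\|u\|_\infty)\,\Psi(u)$.*

*Proof* — (i) Write $S(u+\xi)-u=S(\xi)-\delta$, with $\delta=\nabla\psi(u+\xi)-\nabla\psi(\xi)$. Since $\psi$ is convex with a $1$-Lipschitz gradient,

$$\tfrac12\|\delta\|^2\le\psi(\xi)-\psi(u+\xi)+\langle\nabla\psi(u+\xi),u\rangle.$$

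The right-hand side has expectation

$$\langle b,u\rangle-\Psi(u)=\int_0^1\theta\,\langle u,\nabla^2\Psi(\theta u)u\rangle\,d\theta.$$

This is at most $K_\rho(u)$ by (4), and at most $\Psi(2u)-2\Psi(u)$ by convexity. We conclude with Proposition 1(ii).

(ii) By convexity, for every image $w$,

$$\Psi(u)\le\Psi(w)+\|b\|\,\|u-w\|.\tag{11}$$

By (9), the right-hand side is at most $R^2\|b\|^2+R^{-2}\left(\|u-w\|^2+R^2\rho^2\|Dw\|^2\right)$. It remains to minimize over $w$.

(iii) Let $\varepsilon=1/(100(1+\|u\|_\infty))$ and $q=\varepsilon\rho^2DGu$. Lemma 1(ii) and $\rho\le3\beta$ give $|q_e|\le\beta/4$. Writing $K=K_\rho(u)$, we have $D^Tq=\varepsilon(I-G)u$, and

$$\langle Du,q\rangle=\varepsilon K,\qquad\|D^Tq\|^2\le\varepsilon^2K,\qquad\|q\|^2\le9\beta^2\varepsilon^2K.$$

Hence

$$\langle Du,q\rangle-\tfrac12\|D^Tq\|^2-2\beta^{-2}\|q\|^2\ge\tfrac12\varepsilon K,\tag{12}$$

and (10) applies. □

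The bias $(I-G)u$ of the linear filter is the gradient of the convex function $\frac12K_\rho$. The proof of (ii) therefore also gives

$$\tfrac12K_\rho(u)\le R^2\|(I-G)u\|^2+R^{-2}K_{R\rho}(u).\tag{13}$$

## 4 Comparison to the linear filter

### 4.1 Equivalence of the two errors

**Theorem 1 (Direct and inverse estimates)** *Let $f\in L^\infty(Q)$, $\sigma\ge s$, $\lambda>0$ and $h=\rho/N$. Let $\mathrm{MSE}$ stand for either $\mathrm{MSE}_{\rm LSE}$ or $\mathrm{MSE}_{\rm lin}$. Then*

$$c\,s^2(\rho^{-2}+N^{-2})\le\mathrm{MSE}\le C\left(k(f,h)^2+s^2(\rho^{-2}+N^{-2})\right).\tag{14}$$

*Moreover, with $C_f=C(1+\|f\|_\infty/s)^2$, one has for every $R\ge1$*

$$k(f,h)^2\le C_f\left(R^2\,\mathrm{MSE}+R^{-2}k(f,Rh)^2\right).\tag{15}$$

*Proof* — By scaling we may take $\sigma=1$. Let $u=f_N$. For TV-LSE, (14) follows from Propositions 1(i) and 3(i), combined with (2) and Lemma 1. For the linear filter, it follows in the same way from

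$$\mathbb E\|Gv-u\|^2=\|(I-G)u\|^2+s^2\operatorname{tr}G^2,\qquad\|(I-G)u\|^2\le K_\rho(u).$$

If $\beta<1$, then $\rho<3$ and $\mathrm{MSE}\ge cs^2$, so (15) holds because $k(f,h)\le\|f\|_\infty$. If $\beta\ge1$, Proposition 3(ii) and (iii) give

$$K_\rho(u)\le200\,(1+\|f\|_\infty)\left(R^2\|b(u)\|^2+R^{-2}K_{R\rho}(u)\right).$$

Since $N^{-2}\|b(u)\|^2+\|f-f_N\|_{L^2}^2\le\mathrm{MSE}_{\rm LSE}$ and $s\le 1$, Lemma 1(iii) yields (15). For the linear filter we use (13) instead. □

We can now state the main result.

**Theorem 2 (TV-LSE has the error of a linear filter)** *Let $f$ be a bounded rough image and $s>0$. For all $N\ge2$, $\lambda>0$ and $\sigma\ge s$,*

$$\mathrm{MSE}_{\rm LSE}\asymp\mathrm{MSE}_{\rm lin}\asymp k(f,\rho/N)^2+s^2(\rho^{-2}+N^{-2}),$$

*with constants depending only on $f$ and $s$. In particular, every image with edges satisfies*

$$\mathrm{MSE}_{\rm LSE}\asymp\min(\rho/N,1)+\rho^{-2}\qquad\text{and}\qquad\inf_{\lambda>0,\ \sigma\ge s}\mathrm{MSE}_{\rm LSE}\asymp N^{-2/3}.$$

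*Proof* — With $A$ and $\alpha$ as in Definition 1, choose $R\ge1$ such that $C_fA^2R^{2\alpha-2}\le\frac12$. Then (15) gives $k(f,h)^2\le2C_fR^2\,\mathrm{MSE}$. Together with (14), this proves the first statement. The second one follows from Lemma 2, the optimal order being reached for $\rho\asymp N^{1/3}$. □

The posterior mean and the posterior mode thus require very different parameters. Take $\sigma=s$ and $\lambda$ of order $\log N$, the choice for which ROF achieves $O(N^{-1}\log N)$. On every image with edges, the mean of that same posterior has an error of exact order $(\log N)^{-2}$.

Without any roughness assumption, Theorem 1 also identifies the bounded images on which a prescribed rate is attained. This set is the maxiset in the terminology of [13], and it is the same for both denoisers.

**Corollary 1** *Let $0<\alpha<1$ and $\sigma\ge s$, and choose $\lambda$ so that $\rho=N^{\alpha/(1+\alpha)}$. For every $f\in L^\infty(Q)$,*

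$$\mathrm{MSE}_{\rm LSE}=O\big(N^{-\frac{2\alpha}{1+\alpha}}\big)\iff f\in B^\alpha_{2,\infty}\iff\mathrm{MSE}_{\rm lin}=O\big(N^{-\frac{2\alpha}{1+\alpha}}\big).$$

*Proof* — Let $h_N=\rho/N=N^{-1/(1+\alpha)}$, so that the rate in question is $h_N^{2\alpha}=\rho^{-2}$. By (14), it is attained when $f\in B^\alpha_{2,\infty}$.

For the converse we use the iteration of Berens and Lorentz [5]. Given $h\le\frac12$, pick $N$ with $h\le h_N\le2h$. By (15), the function $\omega(h)=h^{-2\alpha}k(f,h)^2$ satisfies

$$\omega(h)\le A'R^2+4C_fR^{2\alpha-2}\,\omega(Rh),$$

with $A'$ independent of $h$ and $R$. Fix $R>1$ such that $4C_fR^{2\alpha-2}\le\frac12$. Since $\omega$ is bounded on $[\frac12,\infty)$, iterating this inequality shows that it is bounded on $(0,\infty)$. □

### 4.2 Role of the contrast

The constants of Theorem 2 depend on the image, and the benefit of TV-LSE lies in this dependence. Let $E$ be a nonempty open set with smooth boundary and closure in $Q$. Let $P$ be its perimeter, and $\chi=(\mathbb 1_E)_N$. Let $P_*$ be the integral over $\partial E$ of the $\ell^1$ or $\ell^2$ norm of the unit normal, according to the scheme. In both cases $P_*\ge P$.

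**Lemma 5** *Let $r=r_N$ satisfy $r\to\infty$ and $r/N\to0$. For $N$ large enough, there exist an image $w_r$ and a field $z_r$, whose blocks have norm less than $1$, such that*

$$\|\chi-w_r\|^2+r^2\|Dw_r\|^2\le CPNr,\qquad TV(w_r)\le(P_*+o(1))N,$$

$$r^2\|D^Tz_r\|^2+\sum_e\Lambda(|(z_r)_e|)\le CPNr,\qquad\langle D\chi,z_r\rangle\ge(P_*-o(1))N.$$

The proof is given in Section A.3.

**Theorem 3 (The contrast is clipped at $\sigma$)** *Fix $a>0$, $\sigma\ge s$ and $f=a\mathbb 1_E$. Let $\lambda=\lambda_N$ be such that $\rho\to\infty$ and $\rho/N\to0$. Then, for $N$ large enough and with absolute constants,*

$$\mathrm{MSE}_{\rm LSE}\asymp\min(a,\sigma)^2P\,\frac\rho N+\frac{s^2}{\rho^2},\qquad\qquad\mathrm{MSE}_{\rm lin}\asymp a^2P\,\frac\rho N+\frac{s^2}{\rho^2}.$$

*Proof* — Take $\sigma=1$ and $u=a\chi$. For large $N$ we have $2\beta\le\rho\le3\beta$ and $\operatorname{tr}G^2\asymp N^2/\rho^2$. The term $\|f-f_N\|^2_{L^2}=O(1/N)$ in (2) is negligible compared with $\rho/N$.

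For $0<\varepsilon\le1$, Proposition 2 with $q=\varepsilon\beta z_\rho$ gives

$$\Psi(u)\ge\beta N\left(\varepsilon aP_*-C_1\varepsilon^2P-o(1)\right),\tag{16}$$

where $C_1\ge1$ is an absolute constant.

*Upper bound.* If $a\le2C_1$, we use $K_\rho(u)\le Ca^2PN\rho$, which follows from Lemma 5. If $a>2C_1$, then (9) gives

$$\Psi(2u)\le2a\beta\,TV(w_{\sqrt\rho})+2a^2\|\chi-w_{\sqrt\rho}\|^2\le\beta N\,(2aP_*+o(1)).$$

With (16) for $\varepsilon=1$, this yields $\Psi(2u)-2\Psi(u)\le\beta N(2C_1P+o(1))$. In both cases Proposition 3(i) gives the upper bound.

*Lower bound.* The variance is bounded from below by Proposition 1(i). For the bias, let $a'=\min(a,2C_1)$ and $\varepsilon=a'/(2C_1)$. We compare $u$ with an image in which a part $a'$ of the jump is spread over a width $R\rho$, namely

$$w=(a-a')\,w_{\sqrt\rho}+a'\,w_{R\rho},$$

where $R\ge1$ is fixed. By (9) and Lemma 5, there is an absolute constant $C_2\ge1$ such that

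$$\Psi(w)\le\beta N\left((a-a')P_*+C_2a'^2P/R+o(1)\right),\qquad\|u-w\|^2\le\beta N\left(CRa'^2P+o(1)\right).$$

Either $a'=a$ or $\varepsilon=1$, and in both cases $\varepsilon a-(a-a')=\varepsilon a'$. Using (16) and $P_*\ge P$, we obtain

$$\Psi(u)-\Psi(w)\ge\beta Na'^2P\left(\frac1{4C_1}-\frac{C_2}R-o(1)\right).$$

Taking $R=8C_1C_2$, we deduce from (11) that $\|b(u)\|^2\ge c\,a'^2PN\rho$. This is the desired bound, since $a'\asymp\min(a,1)$.

*Linear filter.* By (9), and (16) with $a=1$ and $\varepsilon=1/(2C_1)$, we have $K_\rho(\chi)\ge cPN\rho$. By Lemma 5, $K_{R\rho}(\chi)\le CRPN\rho$ for each fixed $R\ge1$. Inequality (13) with a large absolute $R$, together with $\|(I-G)\chi\|^2\le K_\rho(\chi)$, gives $\|(I-G)\chi\|^2\asymp PN\rho$. We conclude by linearity. □

By Theorem 2, nearly optimal values of $\rho$ are of order $N^{1/3}$, so Theorem 3 applies to them. For large $N$, and with absolute constants, we get

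$$\inf_\lambda\mathrm{MSE}_{\rm LSE}\asymp\left(\frac{\min(a,\sigma)^2Ps}N\right)^{2/3},\qquad\frac{\inf_\lambda\mathrm{MSE}_{\rm lin}}{\inf_\lambda\mathrm{MSE}_{\rm LSE}}\asymp\max\left(1,\frac a\sigma\right)^{4/3}.$$

The gain is large for contrasted edges, which is consistent with the sharp edges observed in [15]. It does not grow with the resolution.

### 4.3 Underestimating the noise level

When $\sigma<s$, the function $\eta$ need not be log-concave. At the cost of a logarithm, we can still show that no fixed value of $\sigma$ improves the exponent.

**Proposition 4** *Let $f$ be an image with edges, and fix any $s,\sigma>0$. There exists $c>0$, depending on $f$, $s$ and $\sigma$, such that $\inf_\lambda\mathrm{MSE}_{\rm LSE}\ge c\,(N\log N)^{-2/3}$ for $N$ large enough.*

*Proof* — Take $\sigma=1$ and $u=f_N$, and let the constants depend on $f$ and $s$. Let $A$ be a large constant. If $\rho^3\le AN\log N$, Proposition 1(i) is enough. Assume now that $\rho^3>AN\log N$. Since $\|f-f_N\|_{L^2}^2=O(1/N)$, Lemmas 1 and 2 give $K_r(u)\asymp N\min(r,N)$ for all $r\ge\rho$.

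The entries of $DL^+\xi$ are centered Gaussian variables with variance $O(\log N)$ [12, Proposition 4]. Let $q'=DL^+\xi$ if all the blocks of this field have norm at most $\beta/4$, and $q'=0$ otherwise. The probability of the second case decays faster than any power of $N$. In the first case, $\xi-D^Tq'$ is the projection of $\xi$ on the constant images. Thus

$$\mathbb E\|\xi-D^Tq'\|^2\le C,\qquad\mathbb E\|q'\|^2\le CN^2\log N,\qquad\mathbb Eq'=0.$$

Apply Proposition 2 to $\psi(u+\xi)$ with the field $q+q'$, where $q$ is as in (12), and use $\psi(\xi)\le\frac12\|\xi\|^2$. The cross terms have zero expectation, and we obtain

$$\Psi(u)\ge\tfrac12\varepsilon K_\rho(u)-\tfrac12\mathbb E\|\xi-D^Tq'\|^2-2\beta^{-2}\,\mathbb E\|q'\|^2\ge\tfrac14\varepsilon K_\rho(u),$$

provided that $A$ and $N$ are large. Since $K_{R\rho}(u)\le CRK_\rho(u)$, Proposition 3(ii) with $R$ large gives $\|b(u)\|^2\ge cK_\rho(u)\ge cN^{4/3}$. □

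## 5 Conclusion

For $\sigma\ge s$, the mean square error of TV-LSE on any bounded rough image is, up to constants, that of a linear filter of range $1+\lambda/\sigma$. Removing the noise forces this range to grow, and each edge then costs an error proportional to it. On binary images, the TV prior caps that cost at the one of an edge with contrast $\sigma$.

Three points remain open. We have not proved the equivalence for smooth images, which are not rough in the sense of Definition 1. For $\sigma<s$ we only have a lower bound with a logarithmic loss, and we have not described the transition to ROF when $\sigma$ tends to $0$ with $N$. Finally, our constants are not optimized, so the results do not indicate the image size at which these rates become visible.

## A Appendix

### A.1 Proof of Lemma 1

(i) The eigenvalues of $L$ are $4\sin^2\frac{\pi i}{2N}+4\sin^2\frac{\pi j}{2N}\asymp(i^2+j^2)/N^2$, for $0\le i,j<N$. It suffices to sum $(1+r^2\mu)^{-2}$ over these values $\mu$.

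(ii) Extend $u$ to $\mathbb Z^2$ by mirror symmetry. Then $e^{-\tau L}$ is the convolution with $p_\tau\otimes p_\tau$, where

$$p_\tau(j)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2\tau(1-\cos\theta)}\cos(j\theta)\,d\theta$$

is the heat kernel of $\mathbb Z$. This probability kernel is even and nonincreasing in $|j|$, so $\sum_j|p_\tau(j+1)-p_\tau(j)|=2p_\tau(0)$. Since $G_r=\int_0^\infty e^{-\tau}e^{-\tau r^2L}\,d\tau$, each entry of $DG_ru$ is bounded by

$$2\|u\|_\infty\int_0^\infty e^{-\tau}p_{\tau r^2}(0)\,d\tau=\frac{2\|u\|_\infty}{\sqrt{1+4r^2}}\le\frac{\|u\|_\infty}r.$$

(iii) Let $g\in H^1(Q)$. Poincaré's inequality on pixels and on pairs of adjacent pixels gives

$$N\|g-g_N\|_{L^2}+\|Dg_N\|\le C\|\nabla g\|_{L^2}.$$

Moreover $\|f_N-g_N\|_{L^2}\le\|f-g\|_{L^2}$ and $\|f-f_N\|_{L^2}\le\|f-g_N\|_{L^2}$. Testing $K_r(f_N)$ with $g_N$ then bounds the right-hand side of (iii) by $Ck(f,r/N)^2$.

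Conversely, let $g$ be the bilinear interpolation of $w=G_rf_N$, extended by mirror symmetry. Then $N\|g-w\|_{L^2}+\|\nabla g\|_{L^2}\le C\|Dw\|$, and testing $k(f,r/N)$ with $g$ gives the other inequality. □

### A.2 Proof of Lemma 2

The constants depend on $f$. Since $k(f,\cdot)$ is nondecreasing and bounded, it is enough to consider small $h$.

Extend $f$ by reflection and mollify it at scale $h$. The resulting function $g$ satisfies

$$\|f-g\|_{L^2}^2\le2\|f\|_\infty\|f-g\|_{L^1}\le Ch,\qquad\|\nabla g\|^2_{L^2}\le\|\nabla g\|_\infty\|\nabla g\|_{L^1}\le C/h.$$

Hence $k(f,h)^2\le Ch$.

At each approximate jump point $x$, the quantity $h^{-2}\min_{\kappa\in\mathbb R}\int_{B(x,h)}|f-\kappa|^2$ has a positive limit as $h\to0$. By countable subadditivity, there exist $\delta>0$ and a set $J$ of positive length such that, for $x\in J$ and $h\le\delta$, we have $B(x,h)\subset Q$ and this quantity is at least $\delta$.

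The one-dimensional Hausdorff content of $J$ is positive, so a maximal $2h$-separated subset of $J$ has at least $c/h$ points. On each of the corresponding disjoint discs $B$ of radius $h$, Poincaré's inequality gives, for every $g\in H^1(Q)$,

$$\delta h^2\le2\|f-g\|^2_{L^2(B)}+Ch^2\|\nabla g\|^2_{L^2(B)}.$$

Summing over the discs yields $k(f,h)^2\ge ch$. □

### A.3 Proof of Lemma 5

Let $h=r/N$, and let $d$ be the signed distance to $\partial E$, positive in $E$. It is smooth near $\partial E$. For large $N$, at most $CPNr$ pixels meet the strip $\{|d|\le2h\}$, and only these pixels contribute to the sums below.

Fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $w_r$ be the sampling of $g=\theta(d/h)$ at the pixel centers. Then $|\chi-w_r|\le1$ and the entries of $Dw_r$ are bounded by $C/r$, which gives the first estimate. On each pixel, the two forward differences of $w_r$ form the vector $\nabla g/N+O(r^{-2})$. Summing over the strip and using the coarea formula, we get $TV(w_r)=(P_*+o(1))N$.

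Now fix $\delta\in(0,1)$. Choose a smooth vector field $X$ near $\partial E$ such that $\int_{\partial E}\langle X,\nabla d\rangle\ge P_*-\delta$, and whose norm is at most $1$ at each point. The norm is the Euclidean one for the $\ell^2$ scheme and the maximum norm for the $\ell^1$ scheme. Set

$$Y=(1-\delta)\,(1-|d|/h)_+\,X.$$

For large $N$, the field $Y$ is $(C/h)$-Lipschitz and vanishes near $\partial Q$. For two pixels adjacent in the direction $i$, define the corresponding entry of $z_r$ as the average of $Y_i$ on their common side. By the divergence theorem,

$$D^Tz_r(x)=-N\int_{\text{pixel }x}\operatorname{div}Y.$$

Thus $|D^Tz_r(x)|\le C/r$, and $r^2\|D^Tz_r\|^2\le CPNr$. Since $\|\chi-\mathbb 1_E\|_{L^1}=O(1/N)$, we also have

$$\langle D\chi,z_r\rangle=-N\int_E\operatorname{div}Y+O(N/r)\ge(1-\delta)(P_*-\delta)N-O(N/r).$$

Finally, for every point $x$ of the base pixel of a block $e$,

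$$|(z_r)_e|\le(1-\delta)(1-|d(x)|/h)_++C/r,$$

which is at most $1-\delta/2$ for large $N$. The function $\Lambda$ is Lipschitz on $[0,1-\delta/2]$ and integrable on $[0,1]$, and there are at most two blocks per pixel. Hence, for large $N$,

$$\sum_e\Lambda(|(z_r)_e|)\le2N^2\int_Q\Lambda\big((1-|d|/h)_+\big)+O_\delta(N)\le CPNr.$$

The constant $C$ does not depend on $\delta$, so we conclude by letting $\delta$ tend to $0$ slowly enough with $N$. □
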